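\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Local Scalar Control of Diffusion Coefficients in Fokker--Planck Equations:\\ A Necessary and Sufficient Condition for Existence for All Continuous Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a uniformly parabolic Fokker--Planck equation in $\R^d$ with drift $b(x,u(x))$ and volatility matrix $\sigma(x,u(x))$. Here $b$ and $\sigma$ are smooth, and $u$ is a bounded, measurable, time-independent scalar control with cost $\int h(u)\,dx$. We prove that an optimal control exists for every square integrable initial density and every continuous state cost if and only if Filippov's convexity condition holds with $h$ replaced by $h\,|\sigma^T\xi|^2$, for every direction $\xi$. The proof rests on the exact solution of a $G$-closure problem for nondivergence operators. If at each point the available coefficients lie on a segment, or the available diffusion matrices are proportional, then every homogenized limit with prescribed volume fractions is attained by simple laminates. Under the same structural assumption we identify the relaxed problem and derive its maximum principle for linear state costs. For convex $h$ we show that it is the limit of the nonlocal problems of Ani\c{t}a and Di Persio as the kernel concentrates. For vector controls in dimension three the convexity condition is no longer sufficient.
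\end{abstract}

\paragraph{MSC:} 49J20; 49J45; 49K20; 35B27; 35Q84; 93E20

\section{Introduction}

A permanent modification of a habitat, or a hedging rule that is fixed once and for all, changes the drift and the variance of a diffusion at the place where it is applied. Its price does not depend on how long the process stays there. Ani\c{t}a and Di Persio \cite{AD1} studied such problems when the control is first smoothed by a convolution, and they raised the question of existence when the smoothing is removed.

The problem without smoothing is
$$\mbox{Minimize}\quad J(u,\rho)=\Phi(\rho)+\int_\omega h(u(x))\,dx \leqno{\bf (P_0)}$$
over all \emph{admissible pairs}, that is, pairs with $u\in\cU$ and $\rho$ a solution to
\begin{equation}\label{FP}
\left\{\begin{array}{ll}
\partial_t\rho=-\nabla\cdot\big(b(x,u(x))\rho\big)+\partial_i\partial_j\big(a_{ij}(x,u(x))\rho\big) & \mbox{in } Q_T=(0,T)\times\R^d,\\[1mm]
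\rho(0)=\rho_0 . &
\end{array}\right.
\end{equation}
Here $d\ge1$, $a=\frac12\sigma\sigma^T$, the set $\omega\subset\R^d$ is nonempty, open and bounded, and
$$\cU=\{u:\R^d\to U \mbox{ Borel}\ :\ u=0 \mbox{ outside }\omega\}.$$
The set $U$ is a compact convex subset of a Euclidean space and contains $0$. Our main concern is the \emph{scalar} case $U=[0,M_0]$ of \cite{AD1}.

We write $\ell=(a,b)$, $L_\ell\varphi=a:D^2\varphi+b\cdot\nabla\varphi$ and $a[\xi]=a\xi\cdot\xi$. We denote by $\cP(E)$ the probability measures on $E$ with the bounded Lipschitz metric, and we put $\cX=C([0,T];\cP(\R^d))$. Measures are identified with their densities. A norm without subscript is an $L^2$ norm.

\medskip\noindent
{\bf Definition.} Let $\ell$ be a bounded Borel field of coefficients. A curve $\rho\in\cX$ is a \emph{solution} to the Fokker--Planck equation with coefficients $\ell$ if
\begin{equation}\label{weak}
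\int\varphi(t)\,d\rho(t)=\int\varphi(0)\rho_0\,dx+\int_0^t\!\!\int(\partial_\tau+L_\ell)\varphi\,d\rho(\tau)\,d\tau
\end{equation}
for all $t\in[0,T]$ and $\varphi\in C_c^\infty([0,T]\times\R^d)$. Equation \eqref{FP} corresponds to the field $\ell(x,u(x))$.

\medskip
The following hypotheses are in force throughout.
\begin{itemize}
\item[\bf (H1)] $a,b\in C_b^\infty(\R^d\times U)$, and $\gamma I\le a\le\gamma^{-1}I$, $|b|\le\gamma^{-1}$ for some $\gamma>0$;
\item[\bf (H2)] $h\in C(U)$ and $h\ge h(0)=0$;
\item[\bf (H3)] $\rho_0\in L^2(\R^d)$ is a probability density;
\item[\bf (H4)] $\Phi:\cX\to\R$ is continuous.
\end{itemize}
By the superposition principle \cite{Fig,Tre}, the solutions to \eqref{FP} are exactly the curves of marginal laws of weak solutions to
$$dX=b(X,u(X))\,dt+\sigma(X,u(X))\,dW,\qquad X(0)\sim\rho_0 .$$
Thus $(P_0)$ is a stochastic control problem with stationary feedbacks. We minimize over pairs because, for measurable diffusion matrices, uniqueness in law can fail \cite{Nad}. Hypothesis (H4) covers tracking costs and mean--variance costs of bounded continuous payoffs. Our existence and relaxation results also cover the linear costs
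\begin{equation}\label{lin}
\Phi(\rho)=\int_{Q_T}G\rho\,dx\,dt+\langle\rho(T),G_T\rangle,\qquad G\in L^2(Q_T),\quad G_T\in H^1(\R^d).
\end{equation}

Let $K\ge0$ be an integrable kernel with $\int K=1$, and let $K_\varepsilon=\varepsilon^{-d}K(\cdot/\varepsilon)$. We denote by $(P_\varepsilon)$ the nonlocal problem obtained by replacing $u$ with $K_\varepsilon*u$ in \eqref{FP} and leaving the cost unchanged.

We say that $(P_0)$ is \emph{solvable for all data} if it has an optimal pair for all $\rho_0$ and $\Phi$ satisfying (H3) and (H4). Our main result, Theorem \ref{main}, states that for scalar controls this happens if and only if
\begin{itemize}
\item[\bf (C)] for every $x\in\omega$ and $\xi\in S^{d-1}$, the set
$$\cF(x,\xi)=\big\{(a(x,s),\,b(x,s),\,z)\ :\ s\in U,\ z\ge h(s)\,a(x,s)[\xi]\big\}$$
is convex.
\end{itemize}
There is no restriction on the dimension or on the structure of the matrix $\sigma$. For instance, if $a$ and $b$ are affine in $s$ and $h(s)=s^2$, then (C) says that the control never reduces the variance in any direction by more than one third.

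\medskip
For local controls in the drift of a Fokker--Planck equation, existence results can be found in \cite{FG,Ani}. Controls in the diffusion were treated in \cite{AD1} for kernels of Sobolev class, and in \cite{AD2} for the Bessel kernel. Both proofs depend on the compactness supplied by the kernel. In \cite[Section 5]{AD1} the authors expect that, without a kernel, the state still depends weakly$^*$ continuously on $u$ when $b$ and $\sigma$ are linear in $u$, and that existence follows. We show that the uniformly elliptic version of this expectation is false.

When the control is paid for along the trajectory and may depend on time, existence follows from Filippov's condition \cite{Fil,HL}, which is (C) without the factor $a[\xi]$. In $(P_0)$ the control is paid for per unit of volume. One must then compare the volume that a control value occupies with the time that the process spends there. This is a $G$-closure problem with prescribed volume fractions. For operators in divergence form, nonexistence goes back to Murat \cite{Mur}, and the $G$-closure of two isotropic phases was found by Murat and Tartar and by Lurie and Cherkaev; see \cite{Tar2,LC}. Maximum principles in that setting are given in \cite{Lou,Wac}, and a nonlocal-to-local limit of a different kind is studied in \cite{EB}.

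For operators in nondivergence form, periodic homogenization is classical \cite{BLP}. The theory of $G$-convergence was developed by Zhikov and Sirazhudinov \cite{ZS}, under the Cordes condition, and by Krylov \cite{Kry}. Guo, Sprekeler and Tran \cite{GST} studied periodic matrices lying on a line. They expressed the invariant measure through a single corrector and obtained improved convergence rates. To our knowledge, the set of limits attainable with given volume fractions has not been determined before, even for two non-proportional matrices. Theorem \ref{closure} does this. Its key estimate is in the spirit of Tartar's use of compensated compactness \cite{Tar1,Tar2}.

\medskip
Section 2 treats the state equation. Section 3 contains the closure theorem, the relaxation of $(P_0)$ and the limit of $(P_\varepsilon)$. The existence criterion is proved in Section 4 and the maximum principle in Section 5. Section 6 gives applications and two counterexamples, and Section 7 discusses what remains open.

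\section{The state equation with measurable controls}

All coefficient fields below satisfy the bounds on $a$ and $b$ in (H1). For a fixed $\rho_0$, \emph{the set of all their solutions is relatively compact in $\cX$}. Indeed, a cutoff function in \eqref{weak} gives $\rho(t)(\{|x|>2R\})\le\int_{|x|>R}\rho_0+CT/R$ for $R\ge1$. Moreover, for each $\varphi\in C_c^\infty(\R^d)$ the maps $t\mapsto\int\varphi\,d\rho(t)$ are uniformly Lipschitz. So the theorems of Prokhorov and Arzel\`a--Ascoli apply.

Let $\cW=L^2(0,T;H^2)\cap H^1(0,T;L^2)\subset C([0,T];H^1)$, and let $\delta=\delta(d,\gamma)>0$ be the constant fixed in the next proof. For $r>0$ we denote by $\cC_r$ the class of Borel fields $(a,b)$ on $Q_T$ with the following property. For every ball $B$ of radius $r$ there are symmetric matrices $A_0,A_1$ between $\gamma I$ and $\gamma^{-1}I$ such that, on $(0,T)\times B$, the matrix $a$ stays within distance $\delta$ of the segment $[A_0,A_1]$.

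Every uniformly continuous time-independent field belongs to some $\cC_r$. The $\delta$-neighbourhood of a segment is convex. Hence, taking weighted averages of a field in $\cC_r$ over the balls $B(x,r/2)$ produces a field in $\cC_{r/2}$.

The first lemma rests on the classical acute angle inequality for two elliptic operators; compare \cite{BE}.

\begin{lemma}\label{back}
For $\ell\in\cC_r$, $G\in L^2(Q_T)$ and $G_T\in H^1$, the problem
\begin{equation}\label{dual}
\partial_tp+L_\ell p=-G,\qquad p(T)=G_T
\end{equation}
has a unique solution in $\cW$, and $\|p\|_\cW\le C(\|G\|+\|G_T\|_{H^1})$. There is also $\lambda>0$ such that, for time-independent $\ell\in\cC_r$, the operator $\lambda-L_\ell:H^2\to L^2$ has a positivity preserving inverse of norm at most $C$. The constants $C$ and $\lambda$ depend only on $d,\gamma,r,T$.
\end{lemma}

\begin{proof}
Let $\lambda\ge1$, and let $p\in\cW$ with $p(T)=0$. Put
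$$N(p)^2=\|\partial_tp\|^2+\|D^2p\|^2+\lambda\|\nabla p\|^2+\lambda^2\|p\|^2,\qquad y_i=(\partial_t+A_i:D^2-\lambda)p .$$
With $\alpha_i=A_i[\xi]+\lambda$, Plancherel's theorem gives
$$\int_{Q_T}y_0y_1=\int_{Q_T}\big(|\partial_t\hat p|^2+\alpha_0\alpha_1|\hat p|^2\big)+\int_{\R^d}\frac{\alpha_0+\alpha_1}2|\hat p(0)|^2\ \ge\ cN(p)^2 .$$
If $y$ lies between $y_0$ and $y_1$, then $y_0y_1\le|y|(|y_0|+|y_1|)$. Since $\|y_i\|\le CN(p)$, it follows that
$$N(p)\le C_0\|(1-\theta)y_0+\theta y_1\|$$
for every measurable $\theta:Q_T\to[0,1]$, where $C_0=C_0(d,\gamma)$. We fix $\delta=1/(2C_0)$. For $\ell\in\cC_r$ we then have $N(p)\le2C_0\|(\partial_t+a:D^2-\lambda)p\|$ whenever $p$ is supported, in $x$, in a ball of radius $r$.

Apply this to $\chi_jp$, where the $\chi_j$ are translates of a smooth function supported in such a ball and $\sum\chi_j^2=1$. The commutators and the drift are of lower order, so
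$$N(p)^2\le C\|(\partial_t+L_\ell-\lambda)p\|^2+C_r\lambda^{-1}N(p)^2 .$$
For large $\lambda$ the last term is absorbed. The segment joining $\ell$ to $(\gamma I,0)$ stays in $\cC_r$, so the method of continuity gives solvability. An exponential factor in $t$ removes $\lambda$, and subtracting a backward heat extension of $G_T$ reduces \eqref{dual} to $p(T)=0$.

The same argument without the time variable shows that $\lambda-L_\ell$ is invertible. Choose $\lambda$ large enough for the class $\cC_{r/2}$, and let $\ell_n\in\cC_{r/2}$ be mollifications of $\ell$. If $f\ge0$, then $p_n=(\lambda-L_{\ell_n})^{-1}f\ge0$ by the classical maximum principle. For $p=(\lambda-L_\ell)^{-1}f$ we have $\|p_n-p\|_{H^2}\le C\|(L_{\ell_n}-L_\ell)p\|\to0$. Thus $p\ge0$.
\end{proof}

\begin{lemma}\label{state}
For each time-independent $\ell\in\cC_r$ there is exactly one solution $\rho^\ell\in\cX$. It satisfies $\|\rho^\ell\|_{L^2(Q_T)}+\|\rho^\ell(T)\|_{H^{-1}}\le C\|\rho_0\|$ and, for $p$ as in \eqref{dual},
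\begin{equation}\label{duality}
\int_{Q_T}G\rho^\ell+\langle\rho^\ell(T),G_T\rangle=\int p(0)\rho_0\,dx .
\end{equation}
If $\ell_n\in\cC_r$ are time-independent and $\ell_n\to\ell$ a.e., then $\rho^{\ell_n}\to\rho^\ell$ in $\cX$.
\end{lemma}

\begin{proof}
Let $\rho$ be any solution, and let $\eta_\varepsilon$ be a mollifier of radius $\varepsilon<r/2$. As in \cite{Fig}, $\rho*\eta_\varepsilon$ is a solution with initial density $\rho_0*\eta_\varepsilon$ and coefficients $(\ell\rho)*\eta_\varepsilon/(\rho*\eta_\varepsilon)$. We take these coefficients equal to $\ell$ where the denominator vanishes. They belong to $\cC_{r/2}$.

Since $\rho(t)*\eta_\varepsilon$ is bounded in $L^2$ uniformly in $t$, its weak formulation extends by density to test functions in $\cW$. Lemma \ref{back} now gives the stated bounds for $\rho*\eta_\varepsilon$, uniformly in $\varepsilon$. So they hold for $\rho$. The same density argument then gives \eqref{duality}, which implies uniqueness.

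If $\ell_n\to\ell$ a.e., a subsequence of $\rho^{\ell_n}$ converges in $\cX$ and weakly in $L^2(Q_T)$. This suffices to pass to the limit in \eqref{weak}, which proves the last assertion. Applied to mollifications of $\ell$, whose solutions are laws of diffusions with smooth coefficients, it also proves existence.
\end{proof}

\noindent{\bf Remark.} For solutions with a fixed $\rho_0$ and coefficients in a fixed $\cC_r$, convergence in $\cX$ is equivalent to weak convergence in $L^2(Q_T)$. It implies convergence of the costs \eqref{lin}. By duality, any $L^2(Q_T)$ solution in the sense of distributions with initial value $\rho_0$ coincides with $\rho^\ell$.

\medskip
We now introduce a structural assumption. For scalar controls it will turn out to follow from (C).
\begin{itemize}
\item[\bf (S)] For every $x\in\omega$, at least one of the following holds:
\begin{itemize}
\item[(S1)] the set $\{\ell(x,s):s\in U\}$ is a segment, possibly reduced to a point;
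\item[(S2)] the matrices $a(x,s)$, $s\in U$, are multiples of one matrix.
\end{itemize}
\end{itemize}
Case (S2) allows any drift. It includes $d=1$ and the isotropic diffusions of \cite[Section 3]{AD1}.

In both cases $\{a(x,s):s\in U\}$ is a segment. Under (S) we fix $r$ such that $3r\operatorname{Lip}(a)\le\delta$. We call a Borel map $v:\R^d\to U$ \emph{localized} if $|v(x)|\le r$ whenever $\dist(x,\omega)\ge r$. Then $\ell(\cdot,v(\cdot))\in\cC_r$. Indeed, either a given ball of radius $r$ lies within distance $3r$ of a single point of $\omega$, or $|v|\le r$ on that ball. We write $\rho^v$ for the corresponding solution. Every $u\in\cU$ is localized. So is $K_\varepsilon*u$ for small $\varepsilon$, uniformly in $u$.

\section{Oscillating controls and the local limit}

For $\nu\in\cP(U)$ and $\xi\in S^{d-1}$ define
\begin{equation}\label{lam}
\Lambda(x,\nu,\xi)=\Big(\int_U\frac{\nu(ds)}{a(x,s)[\xi]}\Big)^{-1}\int_U\frac{\ell(x,s)}{a(x,s)[\xi]}\,\nu(ds).
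\end{equation}
These are the effective coefficients of a \emph{simple laminate}: fine layers orthogonal to $\xi$, in which the control values have volume distribution $\nu$.

A \emph{relaxed control} is a Borel map $x\mapsto(\nu_x,\xi(x))\in\cP(U)\times S^{d-1}$ with $\nu_x=\delta_0$ outside $\omega$. Its state $\rho^{\nu,\xi}$ is the solution with coefficients $\Lambda(x,\nu_x,\xi(x))$. Under (S) these coefficients belong to $\cC_r$.

A sequence $v_n$ \emph{generates} $\nu$ if $\phi(v_n)\to\int\phi\,d\nu_x$ weakly$^*$ in $L^\infty(\R^d)$ for every $\phi\in C(U)$. By the basic theorem on Young measures, every sequence of measurable $U$-valued maps has a subsequence that generates some $\nu$.

The next lemma is the usual corrector construction \cite{BLP}. It does not require (S).

\begin{lemma}\label{layers}
Take finitely many $\chi_j\in C_c^\infty(\omega;[0,1])$ with disjoint supports, smooth $1$-periodic functions $\kappa_j:\R\to U$, and $\xi_j\in S^{d-1}$. On $\supp\chi_j$, let $\xi(x)=\xi_j$ and let $\nu_x$ be the law of $\chi_j(x)\kappa_j(y)$ for $y$ uniform in $(0,1)$. Elsewhere let $\nu_x=\delta_0$. Then the controls
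$$u_n(x)=\sum_j\chi_j(x)\kappa_j(n\,\xi_j\cdot x)$$
generate $\nu$, and $\rho^{u_n}\to\rho^{\nu,\xi}$ in $\cX$ for every $\rho_0$.
\end{lemma}

\begin{proof}
The first claim is the Riemann--Lebesgue lemma. The fields $\ell_n=\ell(\cdot,u_n)$ and $\bar\ell=\Lambda(\cdot,\nu,\xi)$ are of class $C_b^\infty$, so their solutions exist and are unique.

Given a test function $\varphi$ and $x\in\supp\chi_j$, put $s=\chi_j(x)\kappa_j(y)$ and solve
$$\partial_y^2w_j(t,x,y)=\frac{(L_{\bar\ell(x)}-L_{\ell(x,s)})\varphi(t,x)}{a(x,s)[\xi_j]} .$$
By \eqref{lam} the right-hand side has zero mean in $y$. Hence there is a periodic solution with zero mean, and its extension by zero in $x$ is smooth. The test functions $\varphi_n=\varphi+n^{-2}\sum_jw_j(t,x,n\,\xi_j\cdot x)$ satisfy
$$(\partial_t+L_{\ell_n})\varphi_n=(\partial_t+L_{\bar\ell})\varphi+O(1/n)$$
uniformly. So every limit point of $\rho^{u_n}$ in $\cX$ is a solution with coefficients $\bar\ell$.
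\end{proof}

Under (S), no other geometry produces anything new.

\begin{theorem}[Closure theorem]\label{closure}
Assume (S).
\begin{itemize}
\item[(i)] Let $v_n$ be localized maps that generate $\nu$, with $\nu_x=\delta_0$ outside $\omega$. Then there are a subsequence and a Borel field of directions $\xi$ such that $\rho^{v_n}\to\rho^{\nu,\xi}$ in $\cX$ for every $\rho_0$.
\item[(ii)] For every relaxed control $(\nu,\xi)$ there are smooth $u_n\in\cU$ that generate $\nu$ and satisfy $\rho^{u_n}\to\rho^{\nu,\xi}$ in $\cX$ for every $\rho_0$.
\end{itemize}
\end{theorem}

\begin{proof}
Write $\ell_n=(a_n,b_n)=\ell(\cdot,v_n)$ and $L_n=L_{\ell_n}$.

\medskip
\emph{Step 1: occupation densities.} Fix a Gaussian density $g$. By Lemma \ref{back} there is a bounded sequence $m_n\ge0$ in $L^2(\R^d)$ such that
\begin{equation}\label{mn}
\int m_n(\lambda-L_n)p=\int gp\qquad\mbox{for all }p\in H^2 .
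\end{equation}
In particular,
\begin{equation}\label{mn2}
\Big|\int m_nL_np\Big|\le C\|p\| .
\end{equation}
Pass to a subsequence along which the measures $m_n(x)\,dx\,\delta_{v_n(x)}(ds)$ and $m_n^2\,dx$ converge vaguely, and call the second limit $\pi$. Disintegrating the first limit, we obtain finite measures $\mu_x\ge0$ on $U$ such that
$$\phi(x,v_n)\,m_n\rightharpoonup\int_U\phi(x,s)\,\mu_x(ds)\quad\mbox{in }L^2$$
for all bounded continuous $\phi$. Put $m(x)=\mu_x(U)$ and
$$\bar\ell(x)=(\bar a(x),\bar b(x))=\frac1{m(x)}\int_U\ell(x,s)\,\mu_x(ds),$$
with $\bar\ell(x)=\ell(x,0)$ where $m=0$. Outside $\omega$ we have $v_n\to0$ locally in measure, so $\mu_x=m(x)\delta_0$ there. Hence $\bar\ell\in\cC_r$, and \eqref{mn} holds for $m$ and $\bar L=L_{\bar\ell}$.

We claim that $m>0$ a.e. Let $E\subset\{m=0\}$ be a bounded Borel set, and let $p=(\lambda-\bar L)^{-1}1_E\ge0$. Then $\int gp=\int_Em=0$. So $p=0$, and therefore $|E|=0$.

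\medskip
\emph{Step 2: convergence of the states.} Suppose that $P_n\rightharpoonup P$ in $H^2$, and let $\varphi\in C_c^\infty(\R^d)$. By Rellich's theorem, both $\varphi(P_n-P)$ and $\varphi L_n(P_n-P)-L_n(\varphi(P_n-P))$ tend to zero in $L^2$. Together with \eqref{mn2} and $m_n\ell_n\rightharpoonup m\bar\ell$, this gives
\begin{equation}\label{cc}
\int\varphi\, m_nL_nP_n\longrightarrow\int\varphi\, m\bar LP .
\end{equation}
Let $p_n$ solve \eqref{dual} with coefficients $\ell_n$ and $G_T=0$, and let $p$ be a weak limit point of $p_n$ in $\cW$. For $\psi\in C_c^\infty(0,T)$ put $P_n=\int\psi p_n\,dt$ and $P=\int\psi p\,dt$. Along the corresponding subsequence,
$$L_nP_n=\int(\psi'p_n-\psi G)\,dt$$
converges strongly in $L^2_{loc}$. By \eqref{cc} and $m>0$ we get $\bar LP=\int(\psi'p-\psi G)\,dt$. Thus $p$ is the unique solution to \eqref{dual} with coefficients $\bar\ell$, and $p_n(0)\rightharpoonup p(0)$. Now \eqref{duality} shows that $\rho^{v_n}\to\rho^{\bar\ell}$ for every $\rho_0$.

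To finish (i) it suffices to show that, for a.e. $x_0\in\omega$,
\begin{equation}\label{goal}
\bar\ell(x_0)=\Lambda(x_0,\nu_{x_0},\xi)\quad\mbox{for some }\xi\in S^{d-1}.
\end{equation}
Filippov's selection lemma then provides a Borel choice of $\xi$.

\medskip
\emph{Step 3: a constraint on the oscillations.} Almost every $x_0\in\omega$ has the following three properties:
\begin{itemize}
\item $m(x_0)>0$;
\item $\pi(B(x_0,\tau))=O(\tau^d)$ as $\tau\to0$;
\item $x_0$ is an $L^2$-Lebesgue point of $x\mapsto\int\phi\,d\mu_x$ and of $x\mapsto\int\phi\,d\nu_x$ for every $\phi\in C(U)$.
\end{itemize}
For the last property it is enough to consider a countable dense set of functions $\phi$ that contains $1$.

Fix such a point and write $a(x_0,s)=(1-\theta(s))A_0+\theta(s)A_1$, with $\theta\in C(U;[0,1])$ and $A_0,A_1\in a(x_0,U)$. In case (S1) we choose $\theta$ so that $\ell(x_0,s)=(1-\theta(s))\ell^0+\theta(s)\ell^1$, where $\ell^0,\ell^1$ are the endpoints of the segment. Put
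$$k(\xi)=\frac{A_1[\xi]}{A_0[\xi]}-1,\qquad k_0=\min_{\xi\neq 0} k(\xi)>-1,\qquad f_n=\theta(v_n)m_n,\qquad y_n=m_n+k_0f_n .$$
Let $f$ and $y$ be the weak limits of $f_n$ and $y_n$. Note that
\begin{equation}\label{axi}
a(x_0,s)[\xi]=A_0[\xi]\,\big(1+k(\xi)\theta(s)\big).
\end{equation}
Let $\varphi(x)=\tau^{-d/2}\varphi_1((x-x_0)/\tau)$, where $\varphi_1\in C_c^\infty(B(0,1))$ and $\|\varphi_1\|=1$. Then $\limsup_n\|\varphi m_n\|=O(1)$ as $\tau\to0$.

For fixed $\tau$, the matrix fields $Z_n=\varphi(m_na_n-m\bar a)$ tend weakly to zero and are supported in a fixed ball. Hence $\hat Z_n\to0$ in $L^2_{loc}$. Applying \eqref{mn2} to $\varphi p$ shows that $\partial_i\partial_j(Z_n)_{ij}$ is bounded in $H^{-1}$. Splitting into low and high frequencies, we conclude that
\begin{equation}\label{Z}
\hat Z_n(\xi)[\xi]\,/\,A_0[\xi]\longrightarrow0\quad\mbox{in }L^2(\R^d).
\end{equation}
On the other hand,
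$$Z_n=\varphi(m_n-m)A_0+\varphi(f_n-f)(A_1-A_0)+E_n ,$$
where $E_n$ is $\varphi m_n\big(a(x,v_n)-a(x_0,v_n)\big)$ minus its weak limit. Thus $\limsup_n\|E_n\|=O(\tau)$. Substituting in \eqref{Z}, we obtain
\begin{equation}\label{key}
\big(\varphi(y_n-y)\big)^\wedge=(k_0-k)\,\big(\varphi(f_n-f)\big)^\wedge+R_n,\qquad\limsup_n\|R_n\|=O(\tau).
\end{equation}

\emph{Step 4: case (S2).} Here $k\equiv k_0$, so $\limsup_n\|\varphi(y_n-y)\|=O(\tau)$. For $\phi\in C(U)$, let $n\to\infty$ and then $\tau\to0$ in $\int\varphi^2\phi(v_n)(y_n-y)$. We find
$$(1+k_0\theta)\,\mu_{x_0}=y(x_0)\,\nu_{x_0}.$$
By \eqref{axi}, this gives \eqref{goal} for every $\xi$.

\medskip
\emph{Step 5: case (S1).} Since $k_0-k\le0$, identity \eqref{key} and Plancherel's theorem give $\limsup_n\int\varphi^2(f_n-f)(y_n-y)\le O(\tau)$. Equivalently,
$$\limsup_n\int\varphi^2f_ny_n\le\int\varphi^2fy+O(\tau).$$
The function $\beta(t)=t/(1+k_0t)$ is strictly increasing on $[0,1]$, and $f_n^2=f_ny_n\,\beta(\theta(v_n))$. By the Cauchy--Schwarz inequality,
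$$\Big(\int\varphi^2f_n\Big)^2\le\int\varphi^2f_ny_n\ \int\varphi^2\beta(\theta(v_n)).$$
Letting $n\to\infty$ and then $\tau\to0$, we get $f(x_0)^2\le f(x_0)y(x_0)\int\beta(\theta)\,d\nu_{x_0}$.

Now $\bar\ell(x_0)=(1-\bar\theta)\ell^0+\bar\theta\ell^1$ with $\bar\theta=f(x_0)/m(x_0)$, and $\beta(\bar\theta)=f(x_0)/y(x_0)$. Therefore
\begin{equation}\label{bound}
\beta(\bar\theta)\le\int_U\beta(\theta(s))\,\nu_{x_0}(ds).
\end{equation}
(If $f(x_0)=0$, this is trivial.) Similarly, write $\Lambda(x_0,\nu_{x_0},\xi)=(1-\theta_\xi)\ell^0+\theta_\xi\ell^1$, where $\theta_\xi$ is the mean of $\theta$ with the weights of \eqref{lam}. By \eqref{axi},
$$\frac{\theta_\xi}{1+k(\xi)\theta_\xi}=\int_U\frac{\theta}{1+k(\xi)\theta}\,d\nu_{x_0}.$$
So \eqref{bound} says that $\bar\theta\le\theta_{\xi_-}$, where $\xi_-$ minimizes $k$. Exchanging the roles of $\ell^0$ and $\ell^1$ gives $1-\bar\theta\le1-\theta_{\xi_+}$, where $\xi_+$ maximizes $k$. The number $\theta_\xi$ is a continuous function of $k(\xi)$, and the range of $k$ is an interval. Hence $\bar\theta=\theta_\xi$ for some $\xi$. This proves \eqref{goal}, and with it (i).

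\medskip
\emph{Step 6: proof of (ii).} Laws of smooth periodic $U$-valued functions are dense in $\cP(U)$, as one sees by mollifying step functions. Approximate $(\nu,\xi)$ in measure on $\omega$ by maps that are constant on each of finitely many disjoint closed cubes in $\omega$. Choose $\chi_j$ equal to $1$ on most of the $j$-th cube. This shows that $(\nu,\xi)$ is, a.e. in $\omega$, a limit of relaxed controls of the type in Lemma \ref{layers}.

The map $\Lambda$ is continuous. So Lemmas \ref{state} and \ref{layers} and a diagonal argument give (ii) for a countable set of initial densities that is dense in the $L^2$ norm. By \eqref{duality} the maps $\rho_0\mapsto\rho^\ell$, $\ell\in\cC_r$, are uniformly Lipschitz from $L^2(\R^d)$ to $L^2(Q_T)$. Hence (ii) holds for all $\rho_0$.
\end{proof}

\noindent{\bf Remark.} Consider two phases with distinct diffusion matrices $A$ and $B$, where $B$ has volume fraction $\alpha\in(0,1)$. By the theorem, the possible homogenized matrices are exactly the matrices $(1-\bar\theta)A+\bar\theta B$ with
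$$\frac{\alpha}{1-\alpha}\,\min_\xi\frac{A[\xi]}{B[\xi]}\ \le\ \frac{\bar\theta}{1-\bar\theta}\ \le\ \frac{\alpha}{1-\alpha}\,\max_\xi\frac{A[\xi]}{B[\xi]} .$$
Since $m_n$ is a discounted occupation density, $\bar\theta$ is the local share of time spent in phase $B$. These bounds hold for every dimension, contrast and measurable geometry.

\medskip
The relaxed problem is
$$\underset{(\nu,\xi)}{\mbox{Minimize}}\quad\bar J(\nu,\xi)=\Phi(\rho^{\nu,\xi})+\int_\omega\int_Uh(s)\,\nu_x(ds)\,dx . \leqno{\bf (R)}$$

\begin{theorem}\label{relax}
Assume (S), and let $\Phi$ satisfy (H4) or be of the form \eqref{lin}.
\begin{itemize}
\item[(i)] Problem $(R)$ has a solution, and $\min(R)=\inf(P_0)$.
\item[(ii)] If $h$ is convex, then $\inf(P_\varepsilon)\to\min(R)$ as $\varepsilon\to0$. If, in addition, $\varepsilon_n\to0$ and $u_n$ is optimal for $(P_{\varepsilon_n})$ up to an error tending to zero, then a subsequence of the states converges in $\cX$ to an optimal state of $(R)$.
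\end{itemize}
\end{theorem}

\begin{proof}
Theorem \ref{closure}(ii) gives $\bar J\ge\inf(P_0)$. Theorem \ref{closure}(i), applied to a subsequence of a minimizing sequence, gives a relaxed control with $\bar J=\inf(P_0)$. This proves (i).

For a fixed $u\in\cU$ we have $K_\varepsilon*u\to u$ in $L^1$. Hence $\limsup_\varepsilon\inf(P_\varepsilon)\le\inf(P_0)$ by Lemma \ref{state}. Conversely, the maps $v_n=K_{\varepsilon_n}*u_n$ are localized for large $n$. They tend to zero in $L^1(\R^d\setminus\omega)$, because $|v_n|\le CK_{\varepsilon_n}*1_\omega$. Jensen's inequality gives $\int_\omega h(v_n)\le\int_\omega h(u_n)$. By Theorem \ref{closure}(i), along a subsequence we have $\rho^{v_n}\to\rho^{\nu,\xi}$ and
$$\liminf_n\Big(\Phi(\rho^{v_n})+\int_\omega h(u_n)\Big)\ge\bar J(\nu,\xi)\ge\min(R).$$
Both assertions of (ii) follow.
\end{proof}

\section{Existence of an optimal control}

In this section (S) is not assumed.

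\begin{lemma}\label{equiv}
The set $\cF(x,\xi)$ is convex if and only if, for every $\nu\in\cP(U)$, there is $s\in U$ such that
\begin{equation}\label{C'}
\ell(x,s)=\Lambda(x,\nu,\xi)\qquad\mbox{and}\qquad h(s)\le\int_Uh\,d\nu .
\end{equation}
\end{lemma}

\begin{proof}
Let $(\bar a,\bar b)=\Lambda(x,\nu,\xi)$ and $\tilde\nu(ds)=\bar a[\xi]\,\nu(ds)/a(x,s)[\xi]$. The map $\nu\mapsto\tilde\nu$ is a bijection of $\cP(U)$, and
$$\int_U\big(\ell(x,s),\ h(s)a(x,s)[\xi]\big)\,\tilde\nu(ds)=\Big(\Lambda(x,\nu,\xi),\ \bar a[\xi]\int_Uh\,d\nu\Big).$$
The closed set $\cF(x,\xi)$ is convex if and only if it contains all these barycentres. This is exactly \eqref{C'}.
\end{proof}

The next lemma shows that a single well chosen state determines the coefficients locally.

\begin{lemma}\label{ident}
Let $\tilde\ell=(\tilde a,\tilde b)$ be a time-independent $C_b^\infty$ field, and let $x_0\in\R^d$. There is a probability density $\rho_0\in C_c^\infty(\R^d)$ with the following property, for every sufficiently small open ball $B$ centred at $x_0$. Let $\bar\ell$ be a time-independent $C_b^\infty$ field equal to $\tilde\ell$ in $B$. If $\rho^{\bar\ell}$ is also a solution for a time-independent Borel field $\ell'$, then $\ell'=\tilde\ell$ a.e. in $B$.
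\end{lemma}

\begin{proof}
Let $M$ be the formal adjoint of $L_{\tilde\ell}$. Let $q_0=1,q_1,\dots,q_N$ be a basis of the polynomials of degree at most $2$. We construct a polynomial $P$ such that, for each $j$, the Taylor polynomial of order $2$ of $M^{2j}P$ at $x_0$ is $q_j$.

Suppose that we add to $P$ a homogeneous polynomial $H$ in $x-x_0$ of degree $4j+i$, where $i\in\{0,1,2\}$. This does not change the $2$-jets of $M^{2j'}P$ at $x_0$ for $j'<j$. It does not change the Taylor terms of $M^{2j}P$ of degree less than $i$. It changes the term of degree $i$ by $(\tilde a(x_0):D^2)^{2j}H$, which can be any homogeneous polynomial of degree $i$. So $P$ is obtained by induction on $4j+i$.

Since $P(x_0)=1$, there is a probability density $\rho_0\in C_c^\infty$ that equals a positive multiple of $P$ near $x_0$. The $2$-jets of the functions $\psi_j=M^{2j}\rho_0$ form a basis at every point of any sufficiently small ball $B$.

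By classical parabolic regularity, $\bar\rho=\rho^{\bar\ell}$ is smooth on $[0,T]\times\R^d$. Let $(a'',b'')=\ell'-\bar\ell$ and, for smooth $\psi$, write
$$\mathcal D\psi=\partial_i\partial_l(a''_{il}\psi)-\nabla\cdot(b''\psi)=\sum_{|\alpha|\le2}e_\alpha\,\partial^\alpha\psi ,$$
where the $e_\alpha$ are distributions. Subtracting the two equations gives $\mathcal D\bar\rho(t)=0$ for all $t$. Differentiating $2j$ times at $t=0$, we get $\sum_\alpha e_\alpha\partial^\alpha\psi_j=0$ in $B$. The matrix $(\partial^\alpha\psi_j)$ has a smooth inverse in $B$, so all $e_\alpha$ vanish there. The coefficients of order two give $a''=0$ in $B$, and those of order one then give $b''=0$.
\end{proof}

\begin{theorem}\label{main}
Assume (H1) and (H2), and let $U=[0,M_0]$. Then $(P_0)$ has an optimal pair for all $\rho_0$ and $\Phi$ satisfying (H3) and (H4) if and only if (C) holds. More precisely:
\begin{itemize}
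\item[(i)] If (C) holds, then (S1) holds at every point of $\omega$, and \eqref{FP} has a unique solution for every $u\in\cU$. An optimal control exists for every $\Phi$ that satisfies (H4) or is of the form \eqref{lin}.
\item[(ii)] If (C) fails, there are $\rho_0\in C_c^\infty$, a smooth target $\bar\rho\in\cX$ and a continuous increasing function $\phi$ such that $(P_0)$ has no optimal pair for the tracking cost $\Phi(\rho)=\phi(\dist_\cX(\rho,\bar\rho))$.
\end{itemize}
Part (ii) holds for vector controls as well.
\end{theorem}

\begin{proof}
(i) The set $\{\ell(x,s):s\in[0,M_0]\}$ is a projection of $\cF(x,\xi)$, so it is convex. As a Lipschitz image of an interval, it has Hausdorff dimension at most one. Hence it is a segment. Thus (S1) holds, and Lemma \ref{state} gives existence and uniqueness of the states.

By Theorem \ref{closure}(i), a minimizing sequence yields a relaxed control with $\bar J(\nu,\xi)=\inf(P_0)$. By Lemma \ref{equiv} and Filippov's selection lemma there is $u^*\in\cU$ such that
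$$\ell(x,u^*(x))=\Lambda(x,\nu_x,\xi(x)),\qquad h(u^*(x))\le\int_Uh\,d\nu_x\qquad\mbox{a.e. in }\omega .$$
Then $\rho^{u^*}=\rho^{\nu,\xi}$, and $u^*$ is optimal.

\medskip
(ii) By Lemma \ref{equiv} there are $x_0\in\omega$, $\xi$ and $\nu^0$ for which no $s$ satisfies \eqref{C'}. We claim that there is $\eta>0$ such that, for all $(x,\nu)$ near $(x_0,\nu^0)$,
\begin{equation}\label{gap}
\ell(x,s)=\Lambda(x,\nu,\xi)\quad\Longrightarrow\quad h(s)\ge\int_Uh\,d\nu+\eta .
\end{equation}
Otherwise, by compactness of $U$, a limit of counterexamples would satisfy \eqref{C'} at $(x_0,\nu^0)$. We fix such a $\nu$ that is the law of a smooth periodic function $\kappa$, and we put $c=\int h\,d\nu$.

Apply Lemma \ref{ident} to $\tilde\ell=\Lambda(\cdot,\nu,\xi)$. Take $B$ so small that $\overline B\subset\omega$ and \eqref{gap} holds in $B$. Choose $\chi\in C_c^\infty(\omega;[0,1])$ with $\chi=1$ on $B$ and $|\supp\chi\setminus B|\max h\le\eta|B|/2$. By Lemma \ref{layers}, the controls $u_n=\chi(x)\kappa(n\,\xi\cdot x)$ satisfy
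$$\rho^{u_n}\to\bar\rho=\rho^{\bar\ell},\qquad\lim_n\int_\omega h(u_n)\le(c+\eta/2)|B| ,$$
where $\bar\ell$ is smooth and equals $\tilde\ell$ in $B$. On the other hand, by Lemma \ref{ident} and \eqref{gap},
\begin{equation}\label{costly}
\int_\omega h(u)\ge(c+\eta)|B|\qquad\mbox{whenever }(u,\bar\rho)\mbox{ is admissible}.
\end{equation}

For $\tau>0$, let $e(\tau)$ be the infimum of $\int_\omega h(u)$ over the admissible pairs with $\dist_\cX(\rho,\bar\rho)\le\tau$. The function $e$ is nonincreasing, and $e_0=e(0+)\le(c+\eta/2)|B|$. Put
$$\phi(0)=0,\qquad\phi(\tau)=\tau+\frac1\tau\int_\tau^{2\tau}(e_0-e(t))\,dt\quad(\tau>0).$$
Then $\phi$ is continuous and increasing, and $\phi(\tau)+e(\tau)>e_0$ for $\tau>0$. So every admissible pair with $\rho\ne\bar\rho$ costs more than $e_0$. By \eqref{costly}, so does every admissible pair with $\rho=\bar\rho$. Finally, $\inf(P_0)\le\phi(\tau)+e(\tau)\to e_0$ as $\tau\to0$. The infimum is therefore not attained.
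\end{proof}

\section{The maximum principle}

Assume (S), and let $\Phi$ be of the form \eqref{lin}. Let $(\nu,\xi)$ be a solution of $(R)$, with coefficients $\bar\ell=(\bar a,\bar b)$ and state $\rho$. Let $p$ solve \eqref{dual} with coefficients $\bar\ell$, and define
$$\cH(x,s)=h(s)+\frac{\bar a(x)[\xi(x)]}{a(x,s)[\xi(x)]}\int_0^T\rho\,\Big(\big(a(x,s)-\bar a(x)\big):D^2p+\big(b(x,s)-\bar b(x)\big)\cdot\nabla p\Big)\,dt .$$
The weight in front of the integral comes from varying the control on thin layers, as is done in \cite{Lou} for equations in divergence form.

\begin{theorem}[Maximum principle]
For a.e. $x\in\omega$, the measure $\nu_x$ is concentrated on the set of minimizers of $\cH(x,\cdot)$ over $U$. In particular, let $u^*$ be optimal for $(P_0)$, so that $\bar\ell=\ell(\cdot,u^*)$. Then, for a.e. $x\in\omega$, the value $u^*(x)$ minimizes $\cH(x,\cdot)$ for every choice of the direction $\xi$.
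\end{theorem}

\begin{proof}
Fix $s\in U$ and a Borel set $E\subset\omega$. Put $\nu^\varepsilon=(1-\varepsilon1_E)\nu+\varepsilon1_E\delta_s$. By \eqref{lam}, the coefficients of $(\nu^\varepsilon,\xi)$ satisfy, uniformly in $x$,
$$\ell^\varepsilon-\bar\ell=\varepsilon1_E\,\frac{\bar a[\xi]}{a(\cdot,s)[\xi]}\,\big(\ell(\cdot,s)-\bar\ell\,\big)+O(\varepsilon^2).$$
Let $\rho^\varepsilon$ be the corresponding state. Apply \eqref{duality} to both fields with the same function $p$. This gives
\begin{equation}\label{incr}
\Phi(\rho^\varepsilon)-\Phi(\rho)=\int_{Q_T}\rho^\varepsilon\,(L_{\ell^\varepsilon}-L_{\bar\ell})p .
\end{equation}
By Lemma \ref{state}, $\rho^\varepsilon\rightharpoonup\rho$ in $L^2(Q_T)$. Divide the inequality $\bar J(\nu^\varepsilon,\xi)-\bar J(\nu,\xi)\ge0$ by $\varepsilon$ and let $\varepsilon\to0$. We get
$$\int_E\Big(\cH(x,s)-\int_Uh\,d\nu_x\Big)dx\ge0 .$$
The set $E$ is arbitrary and $\cH$ is continuous in $s$. Hence $\min_s\cH(x,s)\ge\int h\,d\nu_x$ a.e. By \eqref{lam} we also have $\int\cH(x,\cdot)\,d\nu_x=\int h\,d\nu_x$. This proves the first claim.

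If $u^*$ is optimal for $(P_0)$, then by Theorem \ref{relax} the pair $(\delta_{u^*},\xi)$ solves $(R)$ for every constant $\xi$. Use a countable dense set of directions and continuity in $\xi$.
\end{proof}

\section{Applications and counterexamples}

We start with a model from Mathematical Finance. Let $X$ be a vector of risk exposures, and let $u(x)\in[0,M_0]$ be the intensity of a fixed hedging rule. Suppose that the drift and the covariance depend affinely on the intensity, and that the cost is quadratic. The usual Filippov condition then holds, but it is not enough.

\begin{corollary}\label{third}
Let $U=[0,M_0]$, let $a$ and $b$ be affine in $s$, and let $h(s)=s^2$. Then $(P_0)$ is solvable for all data if and only if
$$a(x,M_0)\ge\tfrac23\,a(x,0)\qquad\mbox{for all }x\in\omega .$$
\end{corollary}

\begin{proof}
Write $a=a_0+sa_1$. At a point where $\ell$ does not depend on $s$, both (C) and the inequality hold. At any other point, (C) means that $s^2(a_0+sa_1)[\xi]$ is convex on $[0,M_0]$ for every $\xi$. This is equivalent to $a_0+3M_0a_1\ge0$.
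\end{proof}

The coefficients $b_0u$ and $\sigma_0u$ proposed in \cite[Section 5]{AD1} degenerate at $u=0$. For their uniformly elliptic, time-independent version the answer is as follows.

\begin{corollary}
Let $U=[0,M_0]$, $b=(1+s)b_0(x)$ and $\sigma=(1+s)\sigma_0(x)$, and let $h$ be convex. For some $\rho_0$, the map $u\mapsto\rho^u$ is not continuous from the weak$^*$ topology to $\cX$. Problem $(P_0)$ is solvable for all data if and only if $b_0=0$ in $\omega$.
\end{corollary}

\begin{proof}
Here (S2) holds. The diffusion matrix of $\Lambda(x,\nu,\xi)$ is $a(x,0)/\int(1+s)^{-2}d\nu$. By Jensen's inequality it differs from $a(x,\int s\,d\nu)$ unless $\nu$ is a Dirac mass. Lemmas \ref{layers} and \ref{ident} give the first claim.

If $b_0(x)\ne0$, the curve $s\mapsto\ell(x,s)$ is an arc of a parabola, so (C) fails. If $b_0(x)=0$, then (C) asks that $y\mapsto yH(1/y)$ be convex, where $H(w)=h(w^{-1/2}-1)$. This is equivalent to the convexity of $H$, which holds because $h$ is convex and nondecreasing.
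\end{proof}

The cost in Theorem \ref{main}(ii) is nonlinear. In the following family, failure of (C) destroys existence even for the nonnegative linear costs of \cite{AD1}. An example is $\sigma=2-s$, $h=s^2$, $U=[0,1]$. The theorem also shows that the constant $2/3$ in Corollary \ref{third} cannot be lowered for linear costs.

\begin{theorem}\label{linear}
Let $d=1$, $\omega=(0,1)$, $U=[0,M_0]$ and $b=0$. Let $a=a(s)$ be strictly decreasing, and let $h(s)>0$ for $s>0$. If (C) fails, there are $\rho_0$ and nonnegative $G\in L^2(Q_T)$, $G_T\in H^1$ for which $(P_0)$, with the cost \eqref{lin}, has no optimal control.
\end{theorem}

\begin{proof}
Write $h(s)=H(1/a(s))$ and $w_-=1/a(0)$. The failure of (C) means that $H$ is not convex. So there is an interior point $w_0$ at which its convex envelope $H^{**}$ satisfies $H^{**}(w_0)<H(w_0)$. Choose $\nu\in\cP(U)$ with $\int a^{-1}d\nu=w_0$ and $\int h\,d\nu=H^{**}(w_0)$. Choose $c$ such that
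\begin{equation}\label{supp}
H(w)\ge H^{**}(w_0)+c(w-w_0)\quad\mbox{for all }w .
\end{equation}
Since $H(w_-)=0<H^{**}(w_0)$ and $w_-<w_0$, we have $c>0$.

The relaxed control equal to $\nu$ on $\omega$ has diffusion coefficient $1/\bar w$, where $\bar w=w_0$ in $\omega$ and $\bar w=w_-$ elsewhere. Take $\rho_0=\bar wv_0$, with $v_0$ a suitable multiple of a Gaussian. The relaxed state is $\bar w\bar v$, where $\bar w\bar v_t=\bar v_{xx}$ and $\bar v(0)=v_0$. The operator $\bar w^{-1}\partial_x^2$ is self-adjoint and nonpositive in $L^2(\bar w\,dx)$, with domain $H^2$. Hence $\bar v\in C([0,T];H^2)\cap C^1([0,T];L^2)$.

For $\lambda>0$ let
$$\psi(t)=(T-t)e^{-\lambda t},\qquad\zeta(x)=c\Big(\int_0^T\psi\,\bar v(t,x)^2\,dt\Big)^{-1}\quad(x\in[0,1]),$$
and extend $\zeta$ continuously by constants. As $\lambda\to\infty$, we have $\int\psi\bar v^2dt/\int\psi\,dt\to v_0^2$ uniformly on $[0,1]$. The functions $\bar v$ and $\bar v_x$ are bounded. So $|\zeta'|\le C_1\zeta$ for all large $\lambda$, with $C_1$ independent of $\lambda$. Fix such a $\lambda\ge C_1^2/w_-$.

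With a cutoff function $\chi$ equal to $1$ near $[0,1]$, put
$$p(t,x)=\chi(x)\,\psi(t)\int_0^x(x-y)\,\bar w(y)\zeta(y)\bar v(t,y)\,dy+Re^{R(T-t)}\eta(x).$$
Here $\eta>0$ is smooth, equals $1$ near $[0,1]$, and equals $e^{-|x|}$ for large $|x|$. Define $G=-p_t-p_{xx}/\bar w$ and $G_T=p(T)=R\eta$. The first term of $p$ contributes to $G$ a bounded function with compact support. Hence $G\ge0$ for large $R$. In $\omega$ we have $p_{xx}=\psi\bar w\zeta\bar v$.

Let $u\in\cU$, and put $w=1/a(u)$, $v=\rho^u/w$ and $Z(t)=\int_0^t(v-\bar v)$. Integrating both state equations in time gives
$$wZ_t-Z_{xx}=-(w-\bar w)\bar v,\qquad Z(0)=0 .$$
In particular $Z\in\cW$. As in \eqref{incr}, and using $v=\bar v+Z_t$,
$$\Phi(\rho^u)-\Phi(\bar w\bar v)=-\int_{Q_T}(w-\bar w)\psi\zeta\bar v\,v=-c\int_\omega(w-w_0)+\int_{Q_T}\psi\zeta\,(wZ_t-Z_{xx})Z_t .$$
We integrate by parts, using $Z(0)=0$, $\psi(T)=0$ and $-\psi'\ge\lambda\psi$. The last integral is then at least
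$$\int_{Q_T}\psi\zeta\Big(wZ_t^2-C_1|Z_x||Z_t|+\frac\lambda2Z_x^2\Big)\ge\frac12\int_{Q_T}\psi\zeta wZ_t^2 .$$
If $\bar J$ denotes the cost of the relaxed control, we conclude that
$$J(u,\rho^u)-\bar J\ge\int_\omega\big(H(w)-H^{**}(w_0)-c(w-w_0)\big)\,dx+\frac12\int_{Q_T}\psi\zeta wZ_t^2 .$$
By \eqref{supp}, both terms are nonnegative. If the second vanishes, then $Z=0$. In that case $w=\bar w$ a.e., and the first term is positive. Thus $J(u,\rho^u)>\bar J$ for every $u$. But $\bar J\ge\inf(P_0)$ by Theorem \ref{relax}.
\end{proof}

Finally, Theorem \ref{main}(i) does not extend to vector controls. We use the following result of Agazzi, Bruno, Guerra and Pasqualotto \cite[Theorem 1.5]{ABGP}, which adapts \v{S}ver\'ak's construction \cite{Sve}. There are a polynomial $F$ on the symmetric $3\times3$ matrices, convex along every direction $\xi\otimes\xi$, and a function $\Psi\in C^\infty(\mathbb T^3)$ such that $\langle F(D^2\Psi)\rangle<F(0)$. Here $\langle\cdot\rangle$ is the mean over the torus.

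\begin{theorem}\label{vector}
For $d=3$ there are a compact convex set $U\subset\R^6$ and $x$-independent $a,b,h$ satisfying (H1), (H2) and (C), for which $(P_0)$ is not solvable for all data.
\end{theorem}

\begin{proof}
Choose $R$ so that $Y(y)=RI+D^2\Psi(y)$ is positive definite. Choose $\alpha>0$ so that $\mathcal A=\{A:\alpha I\le A\le\alpha^{-1}I\}$ contains all the matrices $Y(y)^{-1}/3$ in its interior. Let $\mathcal M$ be the compact set of symmetric matrices of norm at most $N$ that have at most one negative eigenvalue, counted with multiplicity. Here $N$ is large, depending on $R$ and $\alpha$. For $A\in\mathcal A$ put
$$F_\varepsilon(X)=\det X+\varepsilon F(X-RI),\qquad H(A)=\max\{F_\varepsilon(X):X\in\mathcal M,\ A:X=1\}.$$
The function $F_\varepsilon$ is convex along every direction $\xi\otimes\xi$.

The determinant is nonpositive at those elements of $\mathcal M$ that are not positive definite. By the arithmetic--geometric mean inequality, for $\varepsilon=0$ the unique maximizer is therefore $A^{-1}/3$. It is nondegenerate, since $\log\det$ has a negative definite Hessian. By compactness there is a small $\tau>0$ with the following property, for all small $\varepsilon$ and all $A\in\mathcal A$. The function $F_\varepsilon$ is strictly concave on the disc $\{A:X=1,\ |X-A^{-1}/3|\le\tau\}$, and the maximum is attained only in this disc. In particular, $H$ is continuous, the maximizer is positive definite, and any critical point of $F_\varepsilon$ restricted to the disc is the maximizer.

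Let $\nu\in\cP(\mathcal A)$ and $\xi\in S^2$. Let $\bar A$ be the laminate average \eqref{lam} of the matrices $A$, and let $X$ be the maximizer for $\bar A$. The matrices
$$X_A=X+\frac{1-A:X}{A[\xi]}\,\xi\otimes\xi$$
belong to $\mathcal M$, by the choice of $N$, and satisfy $A:X_A=1$. Since $\bar A:X=1$, we have $\int X_A\,d\nu=X$. Hence
\begin{equation}\label{Cvec}
\int H\,d\nu\ge\int F_\varepsilon(X_A)\,d\nu\ge F_\varepsilon(X)=H(\bar A).
\end{equation}

Next let $A(y)=DF_\varepsilon(Y(y))/\big(DF_\varepsilon(Y(y)):Y(y)\big)$. This field tends uniformly to $Y(y)^{-1}/3$ as $\varepsilon\to0$. For a fixed small $\varepsilon>0$, therefore, $A(y)\in\mathcal A$ and $Y(y)$ is a critical point in the disc associated with $A(y)$. Thus $H(A(y))=F_\varepsilon(Y(y))$.

Let $m$ be the invariant density of $A(y):D^2$ on $\mathbb T^3$, with $\langle m\rangle=1$, and let $A^*=\langle mA\rangle\in\mathcal A$. Then $A^*:RI=\langle m\,A:Y\rangle=1$. The determinant is a null Lagrangian, so
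\begin{equation}\label{gapvec}
H(A^*)\ge F_\varepsilon(RI)>\langle F_\varepsilon(Y)\rangle=\langle H(A)\rangle .
\end{equation}

Let $A_0$ minimize $H$, and set $U=\mathcal A-A_0$, $a(s)=A_0+s$, $b=0$ and $h(s)=H(A_0+s)-H(A_0)$. Then (C) holds by \eqref{Cvec} and Lemma \ref{equiv}.

The proof of Lemma \ref{layers} applies to the controls $u_n=\chi(x)(A(nx)-A_0)$ with one change. The ordinary differential equation for the corrector is replaced by the cell problem on $\mathbb T^3$, which is solvable by the Fredholm alternative and depends smoothly on $(t,x)$ \cite{BLP}. The limit field is smooth and equals $(A^*,0)$ where $\chi=1$. We now repeat the proof of Theorem \ref{main}(ii) with $\tilde\ell=(A^*,0)$, with $c=\langle h(A-A_0)\rangle$, and with \eqref{gapvec} in place of \eqref{gap}.
\end{proof}

\section{Final comments and further directions}

The full smoothness in (H1) enters only through Lemmas \ref{layers} and \ref{ident}. The proof of Theorem \ref{main}(i) uses neither of them. It remains valid if $a$ is Lipschitz and $b$ is bounded, continuous, and Lipschitz in $s$.

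Condition (C) is necessary for solvability in the class of all continuous costs. For the smaller class of linear costs we have proved necessity only in the setting of Theorem \ref{linear}. We do not know whether it holds in general.

Without (S), Theorem \ref{main} still decides whether the scalar problem is solvable for all data, but we have not identified the limit of $(P_\varepsilon)$. Theorem \ref{vector} shows that, for general families of matrices, the closure problem is tied to quasiconvexity and is not solved by simple laminates. A natural next case is that of diffusion matrices on a segment with an arbitrary drift. Section 2 applies to it without change. What is missing is a description of all pairs $(\nu_x,\mu_x)$ of volume and occupation distributions, beyond the moment bounds given by \eqref{bound}.

\end{document}
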